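\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Etr}{\E_{\mathrm{tr}}}
\newcommand{\Ete}{\E_{\mathrm{te}}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\err}{\operatorname{err}}

\title{Max-Margin ReLU Networks Are Nearly Bayes Optimal\\ in Large Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the max-margin two-layer ReLU network on noisy binary labels, when the input dimension $d$ is fixed and the sample size tends to infinity. The inputs may have any bounded density on the sphere. The conditional law of the label is arbitrary, up to a weak regularity condition. We prove that although the network fits every label, its asymptotic excess error over the Bayes classifier is polynomially small in $d$. More precisely, its clipped output nearly minimizes the expected squared hinge loss among all measurable functions. We also prove that for every $d\ge7$, the excess error stays positive whenever there is label noise. Thus overfitting is tempered in each sufficiently large dimension and becomes benign as the dimension grows, however large the sample is compared with the dimension. For max-margin networks, this establishes the transition that Kornowski, Yehudai and Shamir observed experimentally.
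\end{abstract}

\section{Introduction}

A neural network can be trained until it fits every training label, including the wrong ones, and still predict well. Most explanations of this \emph{benign overfitting} \cite{BLLT} use one mechanism: the inputs have more directions than there are examples, so each example can be memorized in a direction of its own. For linear classification in that regime, Shamir \cite{Shamir} identified what is learned. On the informative coordinates, the max-margin predictor asymptotically minimizes a weighted \emph{squared hinge loss}. That result needs a linear predictor and a dimension much larger than the sample size $m$. It also does not always give a good classifier, since the best linear predictor for a surrogate loss can classify badly.

The situation one would most like to understand has a nonlinear predictor, an unstructured distribution, and far more examples than dimensions. Mallinar et al.\ \cite{Mallinar} observed that networks trained on a low-dimensional sphere overfit in a \emph{tempered} way, with error that is neither optimal nor trivial. For two-layer ReLU networks and a constant target with random label flips, Kornowski, Yehudai and Shamir \cite{KYS} proved tempered overfitting in dimension one, and benign overfitting for small noise in dimension $\tilde\Omega(m^2)$. In between, their experiments show a gradual passage from one behavior to the other as the dimension increases.

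We prove that this passage takes place for the max-margin network, even when $m\to\infty$ with $d$ fixed. Informally, our results are as follows.
\begin{itemize}
\item For inputs with a bounded density on the $d$-dimensional sphere and essentially any label distribution, the output $\bar f$ of the max-margin network, clipped to $[-1,1]$, satisfies
\[
\E\big[1-y\bar f(x)\big]_+^2~\le~\min_{g\text{ measurable}}\E\big[1-yg(x)\big]_+^2+O(d^{-1/50})
\]
with probability tending to one as $m\to\infty$ (Theorem~\ref{thm:main}). The hidden constant depends only on the bound on the density. So the bias towards the squared hinge loss needs neither linearity nor nearly orthogonal inputs. Since the comparison is with all functions, the classification error is close to the Bayes error.
\item For every fixed $d\ge7$ and every such distribution with label noise, the excess error is bounded away from zero (Theorem~\ref{thm:lower}).
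\item The first result rests on a bound on the norm needed to fit the labels (Theorem~\ref{thm:norm}) and a generalization bound at that norm (Theorem~\ref{thm:gen}). Their leading constants must agree as $d\to\infty$, and they do. The generalization bound shows that a network of nearly minimal norm has too little capacity left to behave unexpectedly on new examples.
\end{itemize}

Section~\ref{sec:prelim} gives the setting, Sections~\ref{sec:norm} and~\ref{sec:gen} present the two bounds, and Section~\ref{sec:implications} combines them. The proofs are in Appendix~\ref{app}.

\subsection{Related Work}

For linear predictors on Gaussian inputs, Koehler et al.\ \cite{Koehler} derived benign overfitting by pairing a sharp norm bound with a sharp uniform bound for interpolators. Zhou et al.\ \cite{Zhou} extended this to classification and the squared hinge loss. We follow the same two-part plan, but their Gaussian comparison inequalities do not apply to ReLU features. A two-layer network of minimal norm is an $\ell_1$ interpolator over a continuum of features, and the logarithm in our norm bound has the same origin as in $\ell_1$ interpolation with Gaussian features \cite{WDY}. Barzilai and Shamir \cite{BS} treat general norms with independent sub-Gaussian coordinates. They show that for the $\ell_1$ norm the Gaussian conclusions can fail.

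Most results on benign overfitting of network classifiers concern mixture models whose dimension is at least of the order of the sample size \cite{Frei22,Frei23,Kar24}. Tempered overfitting is known for univariate ReLU networks \cite{KYS,Joshi} and for threshold networks with binary weights \cite{Harel}. In fixed dimension, minimum-norm interpolation is inconsistent for Laplace kernels and for a range of Sobolev norms \cite{RZ,Kar26}. Consistency can be restored by designing the activation or the initialization for this purpose \cite{Haas,Park}.

The guarantee closest in form to ours is due to Belkin, Hsu and Mitra \cite{BHM}. They showed that the asymptotic excess risk of simplicial interpolation decreases with the dimension. Their predictor is an explicit local rule. We know of no earlier guarantee of this kind for max-margin networks.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Let $\Sd\subset\R^{d+1}$ be the unit sphere and $\mu$ its uniform probability measure. Write $[t]_+=\max\{t,0\}$, and let $\bar f$ be $f$ clipped to $[-1,1]$. Under $\mu$, one coordinate has density $\omega(t)=\omega_0[1-t^2]_+^{(d-2)/2}$. The letters $C,c$ denote positive universal constants. The symbols $\lesssim$ and $O(\cdot)$ may hide dependence on $d$ and the distribution. Limits are taken as $m\to\infty$ with these fixed, and ``w.h.p.''\ means with probability tending to one.

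\textbf{Data.} The examples $(x_i,y_i)_{i=1}^m$ are i.i.d.\ in $\Sd\times\{\pm1\}$. Put
\[
\eta(x)=\E[y\mid x],\qquad \xi=y-\eta(x),\qquad \sigma^2(x)=1-\eta(x)^2,\qquad L^*=\E\,\sigma^2(x).
\]
The following assumption is in force throughout.

\begin{assumption}\label{as}
We have $d\ge7$, and $x$ has a density $\rho\le\bar\rho$ with respect to $\mu$. For some $a>0$, the $L^2(\mu)$ distance from $\eta:\Sd\to[-1,1]$ to the polynomials of degree $k$ is $O(k^{-a})$.
\end{assumption}

The second condition holds for all H\"older functions, and it allows jumps across Lipschitz surfaces. The exponent $a$ does not appear in our upper bounds.

\textbf{Losses.} Let $\err(f)=\Pr(\operatorname{sign}f(x)\ne y)$, with $\operatorname{sign}0=1$, and let $\err^*$ be the Bayes error. The expected squared hinge loss is minimized by $\eta$, with value $L^*$. Moreover,
\begin{equation}\label{eq:loss}
\E[1-y\bar f(x)]_+^2-L^*=\E(\bar f-\eta)^2,\qquad \err(f)-\err^*\le\E|\bar f-\eta|.
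\end{equation}

\textbf{The max-margin network.} Consider networks $f_\theta(x)=\sum_ja_j[w_j\cdot x-b_j]_+$ of any width at least $m+1$, where $\theta$ collects all the parameters. A max-margin network solves
\[
\hat\theta\in\arg\min\|\theta\|^2\quad\text{subject to}\quad y_if_\theta(x_i)\ge1\text{ for all }i.
\]
Such networks arise as limiting directions of minimizers of the logistic loss as weight decay vanishes \cite{Wei}. Under further assumptions, they also arise from gradient flow at infinite width \cite{CB}. We call $\theta$ \emph{$\alpha$-optimal} if it satisfies the constraints and $\|\theta\|^2\le(1+\alpha)\|\hat\theta\|^2$. We write $\cost(\theta)=\sum_j|a_j|\|w_j\|\le\|\theta\|^2/2$. On the sphere, every neuron is either affine or a multiple of
\[
\phi_u(x)=[w\cdot x-b]_+,\qquad u=(w,b)\in\Ucal:=\Sd\times[-1,1].
\]

\textbf{Scales.} The polynomials of degree at most $k$ on $\Sd$ have dimension $(2+o(1))k^d/d!$. Define $h,\Lambda,v_m$ by
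\[
m=\frac{2h^{-d}}{d!},\qquad\Lambda=\log\frac1h,\qquad v_m=\frac{\omega_0h^3}{3\pi}.
\]
Thus $1/h$ is the highest frequency that $m$ examples can resolve. The number $v_m$ is asymptotically the variance that a neuron with $b=0$ has above this frequency.

\section{The Norm of the Max-Margin Network}\label{sec:norm}

\begin{theorem}\label{thm:norm}
W.h.p.,
\[
\Big(\tfrac12\|\hat\theta\|^2\Big)^2\le(Cd\bar\rho)^{3/d}\Big(L^*+\frac1d\Big)\frac{m}{2\Lambda v_m}.
\]
\end{theorem}

The prefactor tends to one as $d$ grows. Here is an informal account of the rest. Fitting $\eta$ is cheap, so the norm is spent on the noise. A network that outputs $\xi_i$ at $x_i$ has inner product about $mL^*$ with the noise vector. For the high-frequency part of a single neuron, this inner product is roughly Gaussian with variance $mL^*v_m$. There are about $h^{-d-1}\asymp me^\Lambda$ distinguishable neurons, so about $m$ of them reach $\sqrt{2\Lambda}$ standard deviations. Using only those requires total weight $mL^*/\sqrt{2\Lambda mL^*v_m}$. The proof constructs such a network and corrects it to fit the labels exactly.

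\section{Generalization at the Minimal Norm}\label{sec:gen}

\subsection{A Deterministic Approximation Bound}

The noise may be concentrated near a particular hyperplane. A neuron placed there correlates with it more strongly than the calculation above suggests. This makes Theorem~\ref{thm:norm} look wasteful for non-uniform distributions. The next result shows that the advantage disappears modulo a space of small dimension.

\begin{proposition}\label{prop:dict}
Suppose $\delta_0:=\log(d\bar\rho)/\sqrt d\le c$. For all large $m$ there are a set $G\subseteq\Sd$ with $\Pr(x\notin G)\le2/d$, a partition of $G$ into patches of diameter $O(h\Lambda)$, and a linear space $\Vcal$ of functions on $G$, with these properties.
\begin{enumerate}
\item $\dim\Vcal\le md^{-200}$, and $\Vcal$ contains all functions that are affine on each patch.
\item For every $u\in\Ucal$ there is $\psi_u$, vanishing outside $G$, such that $\phi_u-\sqrt{v_m}\,\psi_u\in\Vcal$ on $G$, and
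\[
\E[\sigma^2\psi_u^2]\le L^*+C\delta_0,\qquad\E\psi_u^2\le2,\qquad\|\psi_u\|_\infty\lesssim h^{-1/2}.
\]
\end{enumerate}
\end{proposition}

The reason is geometric. A family of hyperplanes can cover a sizable region much more densely than average only if, at most points of the region, their normals share a few preferred directions (Lemma~\ref{lem:sections}). Resolving these few directions more finely adds little to the dimension of $\Vcal$.

\subsection{The Generalization Bound}

\begin{theorem}\label{thm:gen}
Let $\delta\ge\log(d\bar\rho)/\sqrt d$. W.h.p., every network $f_\theta$ with
\[
\min_iy_if_\theta(x_i)\ge1\qquad\text{and}\qquad\cost(\theta)^2\le(L^*+\delta)\frac{m}{2\Lambda v_m}
\]
satisfies $\E(\bar f_\theta-\eta)^2\le C\delta^{1/21}$.
\end{theorem}

At this cost the class can fit the noise, so training and test losses are not close. We sketch the argument that replaces uniform convergence, ignoring errors that vanish with $\delta$.

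Sampling neurons of $f$ at random, as in Maurey's method \cite{Pisier}, gives a function $F$ that equals $f$ plus approximately standard Gaussian noise at each point. By the bound on the cost, $F$ can be described using $mL^*/2$ nats. Now shuffle the training set together with $t\ll m$ fresh examples. Show all $m+t$ labeled examples to an observer, without saying which are fresh. Since $F$ correlates with the training labels, most of its description is already known to the observer. We show that only $tL^*/2$ nats remain. So $F$ can reveal at most $L^*/2$ nats per fresh example about which examples are fresh.

On a training example, $1-yF(x)$ is at most a standard Gaussian. On a fresh example it is a Gaussian shifted by $1-yf(x)$. If $f=\eta$, the shift is $|\xi|$, and its relative entropy $\xi^2/2$ has mean exactly $L^*/2$. This already uses all the available information. Any substantial difference between $\bar f$ and $\eta$ would make the fresh examples easier to recognize than is possible.

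Bounding generalization by mutual information, and conditioning on a shuffled larger sample, are ideas from \cite{XR,SZ}. What we add is the exact accounting, which gives the Bayes value $L^*$ rather than a multiple of it.

\section{Implications for Benign Overfitting}\label{sec:implications}

\begin{theorem}\label{thm:main}
Let $\alpha\ge0$ and $\delta=\alpha+\log(d\bar\rho)/\sqrt d$. W.h.p., every $\alpha$-optimal network $f$ satisfies
\[
\E[1-y\bar f(x)]_+^2-L^*\le C\delta^{1/21}\qquad\text{and}\qquad\err(f)-\err^*\le C\delta^{1/42}.
\]
\end{theorem}
\begin{proof}
We may assume $\delta\le c$. Then $(1+\alpha)^2(Cd\bar\rho)^{3/d}(L^*+1/d)\le L^*+C\delta$. Apply Theorem~\ref{thm:norm}, Theorem~\ref{thm:gen} and Eq.~\eqref{eq:loss}.
\end{proof}

The excess error cannot be removed by taking more examples.

\begin{theorem}\label{thm:lower}
Suppose $\Pr(0<|\eta(x)|<1)>0$. For every $\alpha\ge0$ there is $e_0>0$, independent of $m$, such that w.h.p.\ every $\alpha$-optimal network $f$ satisfies $\err(f)-\err^*\ge e_0$.
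\end{theorem}

The setting of the experiments in \cite{KYS} is the case $f^*\equiv1$ of the following corollary.

\begin{corollary}
Let $x$ be uniform, and let $y$ be $f^*(x)\in\{\pm1\}$ flipped with probability $p\in(0,\frac12)$. There is $e_1>0$, independent of $m$, such that w.h.p.
\[
e_1~\le~\Pr\big(\operatorname{sign}f_{\hat\theta}(x)\ne f^*(x)\big)~\le~\frac{C\,d^{-1/50}}{(1-2p)^2}.
\]
\end{corollary}
Indeed, here $\eta=(1-2p)f^*$, so $|\bar f-\eta|\ge1-2p$ wherever the sign is wrong.

More generally, take any sequence of distributions satisfying Assumption~\ref{as}, with $d\to\infty$ and $\log\bar\rho=o(\sqrt d)$. By Theorem~\ref{thm:main} there are thresholds $m_d$ such that, for \emph{all} sample sizes $m\ge m_d$, the excess error tends to zero in probability. If the Bayes errors stay bounded away from zero, this is benign overfitting in the sense of \cite{Shamir}. The comparison is now with all classifiers, and there is no upper limit on the sample size.

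\section{Discussion}

For max-margin two-layer networks on the sphere, benign overfitting does not require the dimension to be large relative to the sample. It is enough that the dimension is large. The network then estimates $\E[y\mid x]$, although its training problem only asks for correct signs with a margin.

The results have limits. They concern networks of nearly minimal norm, whereas gradient flow at finite width is in general only known to approach KKT points \cite{LL}. We do not quantify the thresholds $m_d$. The exponents are small and are surely not optimal. The sphere enters through the fact that it has a $(d+1)$-parameter family of hyperplane sections, and full-dimensional domains would need a different analysis. Finally, we bound the limiting error in each dimension from both sides, but do not compute it.

\appendix
\section{Proofs}\label{app}

A \emph{slab} of width $s$ is a set $\{x\in\Sd:|w\cdot x-b|\le s\}$ with $\|w\|=1$. It has measure $O(s)$. The following hold w.h.p., by the VC inequality (as $m^{-1/2}=o(h^2)$) and by Chernoff's bound.
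\begin{itemize}
\item[(F1)] Every intersection $E$ of two slabs contains at most $\bar\rho m\mu(E)+mh^2$ training inputs.
\item[(F2)] Every ball of radius $s\ge h\Lambda$ contains $O((s/h)^d)$ training inputs.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:norm}}

Write $X=(x_i)_{i\le m}$ and work on the event (F1)--(F2). Put $Q=mh^{-3}$, so the desired bound on $\|\hat\theta\|^2/2$ has order $\sqrt{Q/\Lambda}$. Let $R$ be a positive power of $m$, with an exponent that is small enough in terms of $d$. The exponents in $R^{O(1)}$ depend only on $d$.

\paragraph{Step 1: A kernel for small corrections.}
For $z\in\R^m$, let $N(z)$ be the least value of $\sum_j|a_j|\|(w_j,b_j)\|$ among networks taking the values $z$ on $X$. This is a norm. By Carath\'eodory's theorem and rescaling of the layers, $\|\hat\theta\|^2/2\le N(y)$.

Let $\nu$ be the law on $\Ucal$ under which $w\sim\mu$ and $b$ is independent with density $\nu_0(b)\propto(1-b^2)^{d^2}$. Then $\int b^2d\nu\le1/(2d^2)$. For a function $g$ on $\Ucal$, put $Tg=(\int g(u)\phi_u(x_i)d\nu)_{i\le m}$. Let $K(x,x')=\int\phi_u(x)\phi_u(x')d\nu$ and $M=K(X,X)^{-1}$. Let $P$ be the orthogonal projection of $L^2(\nu)$ onto the span of the $m$ functions $u\mapsto\phi_u(x_i)$. Then
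\begin{equation}\label{eq:N}
N(Tg)\le\int|g|\sqrt{1+b^2}\,d\nu,\qquad N(Tg)\le\sqrt2\|Pg\|,\qquad N(z)\le\sqrt{2z^\top Mz}.
\end{equation}

Let $\kappa_j$ be the eigenvalue of $K$ on the spherical harmonics of degree $j$, and $n_j\sim2j^{d-1}/(d-1)!$ its multiplicity. Let $p_j$ be the orthonormal polynomials for $\omega$. The Funk--Hecke formula gives
\[
n_j\kappa_j=\int\nu_0(b)\Big(\int[s-b]_+p_j(s)\omega(s)ds\Big)^2db>0.
\]
For $j\ge2$ put $l_j=j(j-1)(j+d-1)(j+d)$. The Gegenbauer equation gives $((1-s^2)^2\omega p_j'')''=l_j\omega p_j$. So the inner integral is $(1-b^2)^2\omega(b)p_j''(b)/l_j$, and the polynomials $p_j''/\sqrt{l_j}$ are orthonormal for the weight $(1-s^2)^2\omega$. The squares of orthonormal Jacobi polynomials, multiplied by their weight, converge weakly to $1/(\pi\sqrt{1-s^2})$ \cite[\S8.21]{Szego}. Hence
\begin{equation}\label{eq:eig}
j^4n_j\kappa_j\longrightarrow\frac{\omega_0}{\pi}\int\nu_0(b)(1-b^2)^{(d+1)/2}db\ge\Big(1-\frac1d\Big)\frac{\omega_0}\pi.
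\end{equation}

In particular, the RKHS norm of $K$ is equivalent to the Sobolev norm of order $(d+3)/2$. Let $r_i$ be the distance from $x_i$ to the nearest other input. Interpolate $z$ by disjoint smooth bumps of radii $r_i/3$. Their sum has squared Sobolev norm $O(\sum_iz_i^2r_i^{d-2s})$ for the orders $s=0$ and $s=d+3$, and so, by interpolation of operators, for $s=(d+3)/2$. Also $\Pr(r_i\le sh\mid x_i)\lesssim s^d$. As $d\ge7$, we obtain
\begin{equation}\label{eq:M}
z^\top Mz\lesssim\sum_iz_i^2r_i^{-3},\qquad\E[r_i^{-6}\mid x_i]\lesssim h^{-6},\qquad\E\|M\|_F^2\lesssim mh^{-6}.
\end{equation}
Write $\eta$ as its projection on the polynomials of degree $R$, plus a remainder. The first part has RKHS norm $R^{O(1)}$. For the second, $\E z^\top Mz\lesssim QR^{-2a}$. Therefore $N(\eta(X))=o(\sqrt{Q/\Lambda})$ in probability.

\paragraph{Step 2: A localized linear fit of the noise.}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $S$ multiply the harmonics of degree $j$ by $\chi(jh)$. For every fixed $n$, the kernel of $S$ is $O(h^{-d}(1+\|x-x'\|/h)^{-n})$ \cite[\S2.6]{DX}. Put $\phi_u^\sharp=(I-S)\phi_u$ and $K^\sharp=(I-S)K$.

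Since $S$ preserves affine functions, $|\phi^\sharp_u|\lesssim h$ everywhere, and $|\phi_u^\sharp(x)|\le m^{-100}$ when $|w\cdot x-b|\ge Rh$. Next, $\int\nu_0(b)[s-b]_+[s'-b]_+db$ is a polynomial on each side of the line $s=s'$. So $K(x,x')$ is a polynomial in $(x,x')$ whose coefficients are smooth functions of $(x-x')/\|x-x'\|$. Its derivatives of order $n$ are therefore $O(\|x-x'\|^{-n})$. Since $S$ preserves Taylor polynomials of any fixed order, $|K^\sharp(x,x')|\le m^{-100}$ when $\|x-x'\|\ge Rh$. By Eq.~\eqref{eq:eig}, $|K^\sharp|\lesssim h^3$ everywhere.

Define
\[
A=\Big(K^\sharp(X,X)+\frac{h^3}RI\Big)^{-1},\qquad g_i(u)=\sum_jA_{ij}\phi^\sharp_u(x_j),\qquad H(u)=\sum_i\xi_ig_i(u).
\]
Then $TH=K^\sharp(X,X)A\xi$, so
\begin{equation}\label{eq:split}
y=\eta(X)+\frac{h^3}RA\xi+TH.
\end{equation}
Up to negligible entries, $A^{-1}$ only connects inputs within distance $Rh$. By (F2) its condition number is $O(R^{d+1})$. Truncating the Neumann series after $R^{d+2}$ terms, in the manner of \cite{DMS}, gives $|A_{ij}|\le m^{-90}$ when $\|x_i-x_j\|>R^{d+3}h$. Hence $|g_i(u)|\le R^{O(1)}h^{-2}$, and $|g_i(u)|\le m^{-80}$ unless $x_i$ lies in the slab $B_u$ of width $2R^{d+3}h$ around the hyperplane $u$. We set $g_i(u)=0$ for $x_i\notin B_u$. This changes $N(TH)$ by $o(1)$.

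\paragraph{Step 3: The size of $H$.}
Let $V(u)=\E[H(u)^2\mid X]=\sum_i\sigma^2(x_i)g_i(u)^2$. By (F1), $V\le R^{O(1)}Q$. The kernel $(I-S)^2K$ of the features $\phi^\sharp_u$ is dominated by $K^\sharp$, so $\int Vd\nu\le\sum_i\sigma^2(x_i)A_{ii}$.

For $k\ge1/h$, let $K_k\preceq K^\sharp$ be the part of $K$ of degree above $k$, and let $s_k=K_k(x,x)$. Let $s(x)$ be the squared distance, in the feature space of $K_k$, from $x$ to the span of $x_2,\dots,x_m$. Then $A_{11}\le1/s(x_1)$ and $s\le s_k$. The span has dimension less than $m$, so $\int(s_k-s)d\mu\le m\max_{j>k}\kappa_j$. Markov's inequality and Eq.~\eqref{eq:eig} give
\[
\Pr\big(s(x_1)<(1-1/d)s_k\big)\le4\bar\rho(kh)^{-d},\qquad s_k\ge(1-2/d)\,v_m(kh)^{-3}.
\]
So for $A_0=(1+C/d)(4d\bar\rho)^{3/d}/v_m$, we have $\Pr(A_{11}>\lambda A_0)\le\lambda^{-d/3}/d$ for all $\lambda\ge1$. Integrating gives $\E[A_{11}-A_0]_+\le A_0/d$. Replacing one input changes $A$ by a matrix of rank at most two, and changes $\sum_i\sigma^2(x_i)A_{ii}$ by $O(Rh^{-3})$. By McDiarmid's inequality, w.h.p.
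\begin{equation}\label{eq:V}
\int Vd\nu\le(1+o(1))\,m(L^*+1/d)A_0.
\end{equation}
The matrix $h^3A/R$ lies between $0$ and $I$ and has expected trace $O(m/R)$. For $z=h^3A\xi/R$ we have $\E[z^\top Mz\mid X]\le\|M\|_F\sqrt{\tr(h^3A/R)}$, which has order $Q/\sqrt R$ in probability. So the middle term of Eq.~\eqref{eq:split} has negligible norm $N$.

\paragraph{Step 4: Moving the weight to the peaks of $H$.}
In this step we condition on $X$. Let $\tau^2=2(1-1/d)\Lambda$ and
\[
\Psi_+(s)=\sqrt{1+\Lambda}\,e^{\tau s-\tau^2/2-\Lambda(s-\tau)^2/2},\qquad\Psi(s)=\frac{\Psi_+(s)-\Psi_+(-s)}{2\tau}.
\]
We have $\sup\Psi_+\lesssim\sqrt\Lambda\,e^{\tau^2/2}$. Also $\Psi_+(s)=\E e^{zs-z^2/2}$, where $z$ is complex with real part $\tau$ and imaginary part distributed as $\mathcal N(0,\Lambda/(1+\Lambda))$. Representing $s$ by Cauchy's formula on $|z|=1$, we get
\begin{equation}\label{eq:rep}
\Psi(s)-s=\int e^{zs-z^2/2}d\pi(z),\qquad\|\pi\|_{TV}\le2,\qquad\int d\pi=\int z\,d\pi=0,
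\end{equation}
for a complex measure $\pi$. The part $|z|>\Lambda^2$ contributes less than any negative power of $m$ to the moments below, and we omit it.

Call $u$ \emph{good} if $V(u)\ge Q/\Lambda^2$. For good $u$, write $H_u=H(u)/\sqrt{V(u)}=\sum_i\xi_ie_i(u)$, where $|e_i(u)|\le\iota:=R^{O(1)}(mh)^{-1/2}$. Near the origin, the third derivative of $\log\E e^{z\xi_i}$ is $O(\sigma^2(x_i))$. Hence, for $|z|\le\Lambda^2$,
\begin{equation}\label{eq:one}
\E e^{zH_u-z^2/2}=1+O(\Lambda^6\iota).
\end{equation}
It follows that $\E|\Psi(H_u)|\le(1+o(1))/\tau$, that $\E\Psi(H_u)=O(\Lambda^6\iota)$, and that $\E\Psi(H_u)^2\lesssim e^{\tau^2/2}$.

Set $g(u)=\sqrt{V(u)}(\Psi(H_u)-\E\Psi(H_u))$ for good $u$, and $g(u)=H(u)$ otherwise. By Eq.~\eqref{eq:N} and Cauchy--Schwarz,
\begin{equation}\label{eq:g}
\E N(Tg)\le\frac{1+o(1)}\tau\Big((1+d^{-2})\int Vd\nu\Big)^{1/2}+O(\sqrt Q/\Lambda).
\end{equation}
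We now show that $\E\|P(g-H)\|^2=o(Q/\Lambda)$. This expectation equals $\iint P(u,u')\Gamma(u,u')\,d\nu\,d\nu$, where $\Gamma$ is the covariance kernel of $g-H$. Note that $\int P(u,u)d\nu$ and $\iint P^2d\nu\,d\nu$ are at most $m$.

Let $\Delta=\min_\pm\|u\pm u'\|$. Call a pair \emph{far} if $\Delta\ge R^Jh$, where $J$ is a large constant depending on $d$. If the slabs of a far pair meet, the angle between the hyperplanes is $\gtrsim\Delta$. Two-dimensional projections of $\mu$ have bounded density. So by (F1), $B_u\cap B_{u'}$ contains $n_{uu'}\le R^{O(1)}mh^2/\Delta$ inputs. For a good far pair, the correlation $\gamma=\E H_uH_{u'}$ therefore satisfies $|\gamma|\le\iota^2n_{uu'}\le R^{O(1)-J}$. Expanding the logarithmic moment generating functions gives
\[
\frac{\E e^{zH_u+z'H_{u'}}}{\E e^{zH_u}\,\E e^{z'H_{u'}}}=1+zz'\gamma+O\big(\Lambda^8(\gamma^2+\iota^3n_{uu'})\big).
\]
By Eqs.~\eqref{eq:rep} and~\eqref{eq:one}, the main part of the term $zz'\gamma$ integrates to zero. Thus
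\[
|\Gamma(u,u')|\le\Lambda^{O(1)}\sqrt{V(u)V(u')}\,\big(\iota|\gamma|+\gamma^2+\iota^3n_{uu'}\big).
\]
The kernel $\sqrt{V(u)V(u')}\,\gamma$ is the covariance of $H$. It has rank at most $m$ and operator norm $O(\|A\|)=O(Rh^{-3})$, so its $L^2$ norm is $O(RQ/\sqrt m)$. Also $\iota^3n_{uu'}\le R^{O(1)}\sqrt{h/m}/\Delta$, and $1/\Delta$ is square integrable. By Cauchy--Schwarz, the far pairs contribute at most $R^{O(1)}Q(\iota+R^{-J}+\sqrt h)$. The exponent $O(1)$ here does not depend on $J$.

For each $u$, the remaining $u'$ have measure $O((R^Jh)^{d+1})$. Use $2|P(u,u')|\le P(u,u)+P(u',u')$ and $|\Gamma|\le R^{O(1)}Qe^{\tau^2/2}$. These pairs contribute at most
\[
R^{O(J)}h^{d+1}\cdot m\cdot Qe^{\tau^2/2}\le R^{O(J)}h^{1/d}Q.
\]
Choose $J$ large, and then the exponent defining $R$ small. Both contributions are then $o(Q/\Lambda)$.

\paragraph{Step 5: Conclusion.}
Combine Eqs.~\eqref{eq:split}, \eqref{eq:V} and~\eqref{eq:g}, and absorb the factors $1+C/d$ into $C^{3/d}$. W.h.p., $\E[N(y)\mid X]^2$ satisfies the claimed bound. The function $N$ is convex and $\sqrt{2\|M\|}$-Lipschitz. A convex $l$-Lipschitz function of independent variables in $[-1,1]$ has variance at most $4l^2$ \cite[Ch.~3]{BLM}. By Eq.~\eqref{eq:M}, $\|M\|=o(Q/\Lambda)$ in probability. Chebyshev's inequality completes the proof. \qed

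\subsection{Proof of Proposition~\ref{prop:dict}}

Write $w_x=w-(w\cdot x)x$ for the tangential part of $w$ at $x$. The determinant computation in the next lemma is in the spirit of Busemann's intersection inequality \cite{Busemann}.

\begin{lemma}\label{lem:sections}
Let $\varpi\ge0$ be continuous on $\Sd$, let $2\le r\le d-1$ be an integer, and let $\epsilon>0$. There is a continuous field of operators $0\preceq\Pi_x\preceq I$ on the tangent spaces, with $\tr\Pi_x\le r$, such that for all $(w,b)\in\Ucal$,
\[
\frac{\omega(b)}{\omega_0}\,\E_{x\sim\mu}\big[\varpi(x)\,w_x^\top(I-\Pi_x)w_x\,\big|\,w\cdot x=b\big]\le\|\varpi\|_{L^{r/(r-1)}(\mu)}+\epsilon.
\]
\end{lemma}
\begin{proof}
Let $p(w,b)$ be a continuous probability density with respect to $d\mu\,db$. The average of the left side under $p$ is
\[
\Phi(\Pi,p)=\int\varpi(x)\tr\big((I-\Pi_x)\Sigma_x\big)d\mu(x),\qquad\Sigma_x=\frac1{\omega_0}\int p(w,w\cdot x)\,w_xw_x^\top d\mu(w).
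\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_x$, and $e_r(\Sigma_x)$ their $r$-th elementary symmetric polynomial. Let $D\le1$ be the Gram determinant of unit vectors $w_1,\dots,w_r$. Projection does not increase Gram determinants, so the Cauchy--Binet formula gives
\[
\Big(\sum_{j\ge r}\lambda_j\Big)^r\le r!\,e_r(\Sigma_x)\le\omega_0^{-r}\int D\prod_{j=1}^rp(w_j,w_j\cdot x)\,d\mu(w_1)\cdots d\mu(w_r).
\]
For $x\sim\mu$ and $r\le d-1$, the joint density of $r$ coordinates is largest at the origin. Its value there is the product of the constants $\omega_0$ for dimensions $d,\dots,d-r+1$, which is at most $\omega_0^r$. So $(w_j\cdot x)_{j\le r}$ has density at most $\omega_0^rD^{-1/2}$. The integral over $x$ of the last display is therefore at most one.

Take $\Pi_x$ to be the projection on the top $r$ eigenvectors of $\Sigma_x$. H\"older's inequality gives $\Phi(\Pi,p)\le\|\varpi\|_{r/(r-1)}$. The admissible measurable fields form a convex weak$^*$ compact set. The function $\Phi$ is affine in each variable and weak$^*$ continuous in $\Pi$. By the minimax theorem \cite{Fan}, one measurable field satisfies this bound for all $p$.

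Average its rotated copies against a continuous density concentrated near the identity rotation. The new field is continuous. Since $\varpi$ is uniformly continuous and $\int\tr\Sigma_xd\mu\le1$, the bound worsens by at most $\epsilon$. Finally, let $p$ concentrate at $(w,b)$.
\end{proof}

By Lusin's theorem there are continuous $\varpi_1,\varpi_2:\Sd\to[0,\bar\rho]$ that agree with $\rho\sigma^2$ and $\rho$ outside a set of $\mu$-measure $\epsilon:=1/(d\bar\rho)$. Let $r=\lceil\sqrt d\rceil$, and let $\Pi^1,\Pi^2$ be the fields given by the lemma. Define
\[
\zeta(w,x)^2=\epsilon+\min_{i=1,2}w_x^\top(I-\Pi_x^i)w_x,\qquad k_0=\epsilon^{r/d}/h.
\]
The vector $w_x/\zeta(w,x)$ lies in the union $\Omega_x$ of the two ellipsoids $\{z:z^\top((1+\epsilon)I-\Pi^i_x)z\le1\}$. Since $1+\epsilon-s\ge\epsilon^s$ for $s\in[0,1]$, each has volume at most $\epsilon^{-r/2}|B^d|$, where $B^d$ is the unit ball.

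\emph{The space $\Vcal$.} Put $l=h\Lambda$. Cover all but $o(1)$ of the sphere by disjoint patches, each of which projects onto a cube of side $l$ in the tangent space at its center. Let $G$ be their union with the exceptional Lusin set removed.

Consider a patch with center $x_0$ and tangent coordinates $z$. On it, take the affine functions of $x$, together with the trigonometric polynomials in $z$ that have period $(1+1/d)l$ and frequencies in $(1+2/d)k_0\Omega_{x_0}$. Let $\Vcal$ be the direct sum over the patches. Since $k_0l\to\infty$, frequencies can be counted by volume. Using $|\Sd||B^d|/(2\pi)^d=2/d!$, we get
\[
\dim\Vcal\le C\,\frac{2k_0^d}{d!}\,\epsilon^{-r/2}+o(m)\le Cm\epsilon^{r/2}\le md^{-200}.
\]
The last step holds because $\delta_0\le c$ forces $d$ to be large.

\emph{The residuals.} Let $\chi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-1-1/d,1+1/d]$. Let $\vartheta$ be the function with Fourier transform $-(1-\chi(s))/s^2$. It is Lipschitz and rapidly decreasing, and $\int\vartheta^2\le1/(3\pi)$. The spectrum of $[\cdot]_+-\vartheta$ lies in the support of $\chi$.

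Fix $u=(w,b)$ and a patch. If the hyperplane misses the patch, then $\phi_u$ is affine there and we set $\psi_u=0$. Otherwise put $k=k_0/\zeta(w,x_0)$ and $s(z)=w\cdot(x_0+z)-b$, so that $w\cdot x-b=s(z)+O(l^2)$. The function $[s(z)]_+-k^{-1}\vartheta(ks(z))$ is $O(l+\|z\|)$ and has spectrum in $(1+1/d)k_0\Omega_{x_0}$.

Multiply it by a smooth window at scale $l$ that equals one on the cube and is supported inside one period, and expand in a Fourier series. The frequencies outside $(1+2/d)k_0\Omega_{x_0}$ are at distance $\gtrsim\Lambda/l$ from the spectrum. So they contribute $O(l\Lambda^{-n})$ for every $n$. Hence we can choose $\psi_u$ on this patch so that
\[
\sqrt{v_m}\,\psi_u(x)=k^{-1}\vartheta\big(k(w\cdot x-b)\big)+O(h\Lambda^{-2}).
\]
In particular $\|\psi_u\|_\infty\lesssim h^{-1/2}$.

The error term is supported in a slab of width $O(l)$, so its squared $L^2$ norm is $o(h^3)$. For the main term, integrate over the level sets of $w\cdot x$. By uniform continuity of $\omega$, $\varpi_i$ and $\zeta$, we get, uniformly in $u$,
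\[
v_m\int\varpi_i\psi_u^2d\mu\le\frac{\omega(b)}{3\pi k_0^3}\,\E_\mu\big[\varpi_i\,\zeta(w,x)^3\,\big|\,w\cdot x=b\big]+o(h^3).
\]
We have $\zeta\le\sqrt{1+\epsilon}$ and $\epsilon\varpi_i\le1/d$. So Lemma~\ref{lem:sections} gives
\[
\int\varpi_i\psi_u^2d\mu\le\epsilon^{-3r/d}\sqrt{1+\epsilon}\,\big(\|\varpi_i\|_{r/(r-1)}+2/d\big)+o(1).
\]
Now $\|\varpi_i\|_{r/(r-1)}\le(\|\varpi_i\|_1+1/d)(d\bar\rho)^{1/r}$. Both $\epsilon^{-3r/d}$ and $(d\bar\rho)^{1/r}$ are at most $1+C\delta_0$. Finally $\|\varpi_1\|_1\le L^*+1/d$ and $\|\varpi_2\|_1\le1+1/d$. This proves the two moment bounds. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}

We may assume $\delta\le c$, so that $d$ is large and Proposition~\ref{prop:dict} applies. Let $\mathcal E$ be any event, determined by the training set, on which (F1) holds and some network satisfies the hypotheses. Suppose its probability is bounded below along a sequence of values of $m$. Condition on $\mathcal E$, and let $f$ be any measurable choice of such a network. We show that the mean of $\E(\bar f-\eta)^2$ is at most $C\delta^{1/21}+o(1)$. The theorem follows by taking for $\mathcal E$ the event that (F1) holds and some network exceeds twice this bound.

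Draw $t$ fresh examples and shuffle them with the training set. Choose $t$ so that $\epsilon:=t/(m+t)\to\sqrt\delta$. Let $T_i$ indicate that example $i$ is fresh. Write $\Etr$ and $\Ete$ for the expected averages over the training examples and over the fresh examples. Under $\Ete$, the example is independent of $f$ and of the random samples of neurons drawn below.

Let $\mathbb Q$ be the law under which the triples $(x_i,y_i,T_i)$ are i.i.d., with $T_i$ an independent Bernoulli$(\epsilon)$ variable. Our law is $\mathbb Q$ conditioned on an event of probability $e^{-o(m)}$. Suppose that $Z=(Z_i)$ and $\Scal$ are functions of the triples, and that the $Z_i$ are independent given $\Scal$ under $\mathbb Q$. For any discrete variable $J$ and bounded functions $\ell_i$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\sum_i\E\Big[\ell_i(Z_i,J,\Scal)-\log\int e^{\ell_i(z,J,\Scal)}\,\mathbb Q(Z_i\in dz\mid\Scal)\Big]\le I(J;Z\mid\Scal)+o(m).
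\end{equation}
Here $I$ is mutual information, and $\Ent$ will denote entropy.

\paragraph{Step 1: Encoding the network.}
Let $B^2=(L^*+\delta)m/(2\Lambda)$. Up to an affine function, $f=B\,\E_{(\varsigma,u)}[\varsigma\phi_u]/\sqrt{v_m}$ for some law on $\{\pm1\}\times\Ucal$. (Add cancelling neurons if the cost is smaller.) Round each $u$ to a point $u'$ of a net of mesh $h\Lambda^{-3}$. The net has $me^{\Lambda+o(\Lambda)}$ points.

Let $D_u$ equal $\phi_u-\phi_{u'}$ on the patches within distance $h\Lambda$ of the hyperplane $u'$, and zero elsewhere. On the other patches, $\phi_u-\phi_{u'}$ is affine. So on $G$,
\[
f=f_0+B\,\E_{(\varsigma,u)}[\varsigma\psi_{u'}]+f_1,\qquad f_0\in\Vcal,\qquad f_1=B\,\E_{(\varsigma,u)}[\varsigma D_u]/\sqrt{v_m}.
\]
We have $|D_u|\lesssim h\Lambda^{-3}$. The mean square of $D_u$ is therefore $O(h^3\Lambda^{-5})$, both under the distribution and, by (F1), on the training inputs.

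Let $W$ consist of $\lceil m\Lambda^{-3}\rceil$ independent samples $(\varsigma,u,u')$, with $u$ stored to precision $m^{-3}$. Then $\Ent(W)=o(m)$. The sample average $\hat f_1$ estimates $f_1$ with mean square error $O(\Lambda^{-3})$, under both $\Etr$ and $\Ete$. Let $q(x)$ be the sample average of $\psi_{u'}(x)^2$. Since $\|\psi_u\|_\infty\lesssim h^{-1/2}$, it estimates $\E_u\psi_{u'}(x)^2$ with mean square error $o(1)$ at every $x$. By Proposition~\ref{prop:dict},
\begin{equation}\label{eq:q}
\Ete[\sigma^2q]\le L^*+C\delta,\qquad\Ete q\le2.
\end{equation}

For fixed $\beta>0$, let $U_\beta$ be the unordered multiset formed by a Poisson$(\beta B^2)$ number of new samples $(\varsigma,u')$. On $G$, define
\[
F_\beta=f_0+\hat f_1+\frac1{\beta B}\sum_{(\varsigma,u')\in U_\beta}\varsigma\psi_{u'}.
\]
Given $f$, the last term is compound Poisson at each $x$. Its variance is $\E_u\psi_{u'}(x)^2/\beta$ and its jumps are $O(h^{-1/2}/B)=o(1)$. The central limit theorem gives the following rule.
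\begin{itemize}
\item[(N)] In $\Etr$ or $\Ete$ of a bounded function of $(F_\beta(x),q(x),x,y)$ that is uniformly Lipschitz in its first argument, we may replace $F_\beta$ by $f+\sqrt{q/\beta}\,g$ at cost $o(1)$. Here $g$ is an independent standard Gaussian.
\end{itemize}
The multiset $U_\beta$ is a vector of counts on the signed net. Geometric laws maximize entropy for a given mean. So a vector of $n$ counts with total mean $s$ has entropy at most $s\log(e(1+n/s))$. This gives
\begin{equation}\label{eq:HU}
\Ent(U_\beta)\le(1+o(1))\beta B^2\Lambda=\beta m(L^*+\delta)/2+o(m).
\end{equation}

Let $Y_\beta$ record the values of $F_\beta$ at all the inputs in $G$, training and fresh. The values are clipped to $[-d^{100},d^{100}]$ and rounded down to a multiple of $1/d$. Given $U_\beta$, $W$ and the inputs, $Y_\beta$ is determined by at most $6md^{101}$ linear threshold tests on $f_0\in\Vcal$. By Sauer's lemma,
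\begin{equation}\label{eq:HY}
\Ent\big(Y_\beta,W\mid U_\beta,(x_i)\big)\le md^{-100}.
\end{equation}

For a fixed set $A\subseteq\Sd$, let $\Scal_A$ consist of all $m+t$ labeled examples and of the $T_i$ with $x_i\notin A$. Let $\ell$ be a bounded function of $(Y_{\beta,i},q(x_i),x_i,y_i)$ that vanishes for $x_i\notin A$. Apply Eq.~\eqref{eq:dv} with $Z_i=T_i$, $\ell_i=T_i\ell$ and $J=(Y_\beta,W)$. Using $\log(1+s)\le s$, we obtain
\begin{equation}\label{eq:key}
\Ete\ell\le\frac{\Ent(U_\beta\mid\Scal_A)}t+(1-\epsilon)\Etr(e^\ell-1)+\epsilon\,\Ete(e^\ell-1)+d^{-90}.
\end{equation}
If $\ell$ does not involve $Y_\beta$, we can take $J=W$, and the first and last terms become $o(1)$. Apply this version to small multiples of $\pm\ell$. It gives a second rule.
\begin{itemize}
\item[(T)] Bounded functions of $(q(x),x,y)$ have the same mean under $\Etr$ and $\Ete$, up to $o(1)$.
\end{itemize}
From now on all test functions vanish outside $G$, and we omit $o(1)$ terms.

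\paragraph{Step 2: A crude tail bound.}
Take $\beta=d^{-10}$, $A=\Sd$ and $\ell=\min\{[-yY_\beta]_+/d^{10},1\}$. By (N), (T) and Eq.~\eqref{eq:q}, replacing $Y_\beta$ by $f$ changes either mean of $\ell$ by at most $Cd^{-5}$. On the training set $yf\ge1$, so $\Etr\ell\le Cd^{-5}$. Eqs.~\eqref{eq:HU} and~\eqref{eq:key} then give $\Ete\ell\le Cd^{-5}$. Each label has conditional probability at least $\sigma^2/4$. Hence
\begin{equation}\label{eq:tail}
\Ete\big[\sigma^2;\ x\in G,\ |f|>d^{10}\big]\le Cd^{-5}.
\end{equation}

\paragraph{Step 3: The labels determine most of the code.}
We claim that for every positive integer $\beta$ and every $A$,
\begin{equation}\label{eq:budget}
\frac{\Ent(U_\beta\mid\Scal_A)}t\le\beta\Big(\tfrac12\Ete[\sigma^2q;\ x\in A,\ q\le2]+C\sqrt\delta\Big).
\end{equation}
Let $\beta_0=d^{-30}$. Given $f$, the multiset $U_\beta$ is a union of $\beta/\beta_0$ independent copies of $U_{\beta_0}$. By subadditivity of entropy, it suffices to prove the bound with $\beta_0$ in place of $\beta$.

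Let $\Scal$ be $\Scal_A$ without the labels. Apply Eq.~\eqref{eq:dv} with $Z_i=y_i$, $J=(U_{\beta_0},Y_{\beta_0},W)$ and $\ell_i=\xi_is_i$. Here $s_i$ is $\beta_0Y_{\beta_0,i}$ clipped to $[-d\sqrt{\beta_0},d\sqrt{\beta_0}]$. We set $s_i=0$ if $x_i\notin G$, if $q(x_i)>2$, or if $i$ is a fresh example outside $A$. The $i$-th summand is
\[
\xi_is_i-k_i(s_i),\qquad\text{where}\quad k_i(s)=\log\E_{\mathbb Q}[e^{s\xi_i}\mid x_i]\le\tfrac12\sigma^2(x_i)s^2(1+C|s|).
\]
By (N), we may compute its mean with $s_i$ equal to the clipped value of $\beta_0f+\sqrt{\beta_0q}\,g$. The rounding in $Y_{\beta_0}$ costs at most $C\beta_0/d$.

The summand is nondecreasing in $y_is_i$. For a training example we may therefore replace $f(x_i)$ by $y_i$. Since $\xi y=|\xi|$, its mean over $g$ is at least $\beta_0(|\xi|-\sigma^2q/2-C/d)$. Now use (T), the identity $\E[|\xi|\mid x]=\sigma^2$ and Eq.~\eqref{eq:q}. The training examples contribute at least
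\[
\beta_0m\big(\Ete[\sigma^2(1-q/2);\ x\in G,\ q\le2]-C/d\big)\ge\beta_0m(L^*/2-C\delta).
\]

For a fresh example, $\xi_is_i$ has mean zero. If $|f(x_i)|\le d^{10}$, the mean of $k_i(s_i)$ over $g$ is at most $\beta_0(\sigma^2q/2+C/d)$. Otherwise it is at most $\beta_0d^2\sigma^2$, and Eq.~\eqref{eq:tail} applies. So the fresh examples contribute at least $-\beta_0t(\frac12\Ete[\sigma^2q;\ x\in A,\ q\le2]+C/d)$.

By Eqs.~\eqref{eq:HU} and~\eqref{eq:HY}, the right side of Eq.~\eqref{eq:dv} is at most
\[
\beta_0m(L^*+\delta)/2-\Ent(U_{\beta_0}\mid\Scal_A)+md^{-100}.
\]
The terms $\beta_0mL^*/2$ cancel. Since $\delta m/t\le C\sqrt\delta$, this proves Eq.~\eqref{eq:budget}.

\paragraph{Step 4: Points with noisy labels.}
Take $\beta=1$ and $A=\Sd$. Let $a_0=1+\sqrt{8\log(1/\delta)}$ and $\lambda=\delta^{1/4}$. Define
\[
\varphi_q(z)=(1+q)^{-1/2}-e^{-z^2/2},\qquad\ell_0(z)=|\xi|z-\tfrac12\xi^2q+\lambda\sigma^2\varphi_q(z-q|\xi|).
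\]
Let $\ell=\ell_0(1-y\tilde Y)\mathbf 1\{q\le3\}$, where $\tilde Y$ is $Y_1$ clipped to $[-a_0,a_0]$. Then $e^\ell\le Ce^{2a_0}$, and rounding contributes at most $Ce^{2a_0}/d$ to Eq.~\eqref{eq:key}. For $q\le3$ and $z\in\R$,
\begin{equation}\label{eq:phi}
\E\varphi_q(z+\sqrt q\,g)=\frac{1-e^{-z^2/(2+2q)}}{\sqrt{1+q}}\ge\frac{\min\{z^2,1\}}{20}.
\end{equation}

\emph{Training examples.} Since $|\xi|\ge\sigma^2/2$, the function $\ell_0$ is nondecreasing. By (N) and $yf\ge1$, its argument is stochastically at most $\max\{\sqrt q\,g,1-a_0\}$. The second term is the larger with probability at most $\delta$, and $\ell_0(1-a_0)\le1$. A Gaussian change of measure gives
\[
\E e^{\ell_0(\sqrt q\,g)}=\E e^{\lambda\sigma^2\varphi_q(\sqrt q\,g)}\le1+\lambda^2,
\]
because $\varphi_q(\sqrt q\,g)$ is centered and bounded by one. Thus $\Etr(e^\ell-1)\le\lambda^2+C\delta$, apart from rounding.

\emph{Fresh examples.} Here $y$ is independent of $(\tilde Y,q)$ given $x$. Since $|\xi|(1-y\tilde Y)=\xi(y-\tilde Y)$, the first two terms of $\ell_0$ have conditional mean $\sigma^2(1-q/2)$. Removing the clipping changes the value of $\varphi_q$ by at most $e^{-(a_0-7)^2/2}\le\delta$. Its argument then has the law of $yz_y+\sqrt q\,g$, where $z_y=\eta-f+(1-q)\xi$.

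Since $\xi$ is centered, one of the two labels has $|z_y|\ge|f-\eta|$. That label has probability at least $\sigma^2/4$. By Eq.~\eqref{eq:phi}, the conditional mean of $\ell$ is at least
\[
\sigma^2(1-q/2)+\frac\lambda{80}\sigma^4\min\{(f-\eta)^2,1\}-\delta.
\]
This also holds when $q>3$, because the expression is then negative. By Eq.~\eqref{eq:q}, the first term has mean at least $L^*/2-C\delta$ on $G$.

By Eqs.~\eqref{eq:q} and~\eqref{eq:budget}, the entropy term in Eq.~\eqref{eq:key} is at most $L^*/2+C\sqrt\delta$. The terms $L^*/2$ cancel again. Dividing by $\lambda$ gives
\begin{equation}\label{eq:noisy}
\Ete\big[\sigma^4\min\{(f-\eta)^2,1\};\ x\in G\big]\le Ce^{2a_0}\delta^{1/4}.
\end{equation}

\paragraph{Step 5: Points with nearly deterministic labels.}
Take $A=\{\sigma^2<\delta^{1/10}\}$, $\beta=\lceil\delta^{-1/20}\rceil$ and $\ell=\min\{[1-yY_\beta]_+^2,1\}\mathbf 1_A$. By (N), (T) and Eq.~\eqref{eq:q}, $\Etr\ell\le C/\beta$. By Eq.~\eqref{eq:budget}, the entropy term in Eq.~\eqref{eq:key} is at most $C\beta\delta^{1/10}$. Hence $\Ete\ell\le C\delta^{1/20}$.

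By (N), the mean of $\min\{[1-yf]_+^2,1\}$ on $A\cap G$ is at most $2\Ete\ell+C/\beta$. Also, for each $x$, we have $(\bar f-\eta)^2\le4\,\E[\min\{[1-yf]_+^2,1\}\mid x]$. Adding the contributions of $A\cap G$, of $G\setminus A$ (Eq.~\eqref{eq:noisy}) and of the complement of $G$, we get
\[
\Ete(\bar f-\eta)^2\le C\delta^{1/20}+Ce^{2a_0}\delta^{1/4-1/5}+8/d\le C\delta^{1/21}.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

By Theorem~\ref{thm:norm}, w.h.p.\ every $\alpha$-optimal network has cost at most a deterministic number $N_m=O(\sqrt{mh^{-3}/\Lambda})$. After possibly exchanging the labels, there is $\gamma>0$ such that $A=\{\gamma\le\eta\le1-\gamma\}$ has positive probability. Let $P$ be the law of $x$ given $x\in A$ and $y=-1$. It has a bounded density, and $\err(f)-\err^*\gtrsim P(f<0)$. W.h.p.\ there are $n\asymp m$ training examples of this kind. Given $n$, their inputs $x_1,\dots,x_n$ are i.i.d.\ from $P$.

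Partition the sphere by a cubic grid of side $Rh$, and refine it into \emph{cells} by a grid of side $sh$. Here $R$ is a large constant, and $s$ is a small constant chosen after $R$. Independently for each $i$, draw a twin $x_i'$ from $P$ conditioned on the cell of $x_i$.

\emph{Claim: w.h.p., no network of cost at most $N_m$ has $f(x_i')-f(x_i)\ge1$ for $0.9n$ indices.}

Round the neurons to a net of mesh $m^{-3}$, which changes $f$ by $o(1)$. Write each $\phi_u$ as a function that is affine on every large cube, plus the restriction $\tilde\phi_u$ of $\phi_u$ to the large cubes that its hyperplane meets. The differences $\tilde\phi_u(x_i')-\tilde\phi_u(x_i)$ are $O(sh)$. By (F1), only $O(Rhm)$ of them are nonzero.

Replace the part of $f$ formed by the $\tilde\phi_u$ with an average of $\lceil sm/\Lambda\rceil$ sampled terms. The mean square error of the differences is at most a constant times
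\[
\frac{N_m^2\,Rs^2h^3}{sm/\Lambda}\lesssim Rs.
\]
So for small $s$, a network violating the claim has an approximation whose differences are positive for $0.89n$ indices.

There are $e^{O(sm)}$ possible averages, and the piecewise affine functions form a space of dimension $O(mR^{-d})$. Condition on the unordered pairs $\{x_i,x_i'\}$. By Sauer's lemma, for suitable $R$ and $s$ the approximations induce at most $e^{0.01n}$ sign patterns on these pairs. The orders within the pairs are independent and uniform. By Hoeffding's inequality, a fixed pattern agrees with $0.89n$ of them with probability at most $e^{-0.3n}$. A union bound proves the claim.

Now let $f$ be any $\alpha$-optimal network, chosen as a function of the training set. Put $p_i=P(f<0\mid\text{cell of }x_i)$. If $\sum_ip_i\le0.05n$, then w.h.p.\ at least $0.9n$ twins have $f(x_i')\ge0$. Since $f(x_i)\le-1$, this contradicts the claim. Hence w.h.p.\ $\sum_ip_i>0.05n$.

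There are $n_c=O(ms^{-d})$ cells. Those of $P$-measure below $0.01/n_c$ have total measure at most $0.01$. Each $x_i$ shares its cell with another $x_j$ with probability $O(s^d)$. By McDiarmid's inequality, w.h.p.\ all but $0.03n$ of the $x_i$ are alone in a cell of measure at least $0.01/n_c$. Summing over these cells gives $P(f<0)\ge0.02n\cdot0.01/n_c$. This is bounded below independently of $m$. \qed

\end{document}
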